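# Phase retrieval for continuous frames: the optimal $L_p$ remainder, and its removal for regular signals in certain Gabor frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zakharova's stability estimate for continuous frames with elements in $L_r$, $r>2$, bounds $\|f-g\|_2$ by the error in the phaseless data, an imaginary term, and a remainder depending on $\|f-g\|_p$. For the same frames we eliminate the imaginary term, allow every $0<p<2$, and obtain a remainder that is optimal over this class of frames up to a constant. For each $\sigma>n$ we then construct a dense set of explicit windows in $L_2(\mathbb R^n)$ whose continuous Gabor frames need no remainder. For them, phase retrieval is Lipschitz stable in $L_2$, up to a global phase, at every $f$ in the Shubin–Sobolev space $Q^\sigma$ and against every $g\in L_2$. No window has this property when $0<\sigma\le n$.**

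***Index Terms*—Phase retrieval, continuous frame, short-time Fourier transform, Zak transform**

## I. Introduction

Let $\hat f(\omega)=(f,\varphi_\omega)$ be the coefficients of a signal in a frame. Their moduli determine $f$ at best up to a unimodular factor. The stability problem is therefore to compare
$$d(f,g)=\min_{|\zeta|=1}\|f-\zeta g\|_2\qquad\text{and}\qquad \delta=\delta(f,g)=\big\||\hat f|-|\hat g|\big\|_2 .$$
We call $f$ a *stable point* if
$$d(f,g)\le C_f\,\delta(f,g)\quad\text{for all } g\in L_2. \tag{1}$$
In infinite dimension $C_f$ is never bounded independently of $f$ ([2], [3]), and (1) fails on a dense set ([4]).

One remedy is to assume that $\varepsilon=\|f-g\|_p$ is small for some $p<2$. Steinerberger [5] proved an estimate of this kind for the Fourier transform. It also involves the imaginary term
$$J=\operatorname{Im}\big(\overline{\hat f}\,|\hat f|^{-1}\hat g\big),$$
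which we set to zero where $\hat f=0$. Railo [6] removed $J$ when the supports of $\hat f$ and $\hat g$ meet in a set of finite measure, and asked whether the two methods can be combined. Zakharova carried Steinerberger's estimate over to continuous frames.

*Theorem 1.1:* ([1, Thm 2.2]) Let $\{\varphi_\omega\}$ be a continuous frame in $L_2(\mathbb R)$ with bounds $a,b$, such that $\|\varphi_\omega\|_r\le M(\omega)$ for some $r>2$. Let $1/r+1/s=1$ and $s\le p<2$. Then for $f,g\in L_p\cap L_2$
$$a\|f-g\|_2^2\le 2\delta^2+8\int_{|\hat f|\le 10\varepsilon M}|\hat f|^2\,d\mu+2\|J\|_2^2+b\varepsilon^2. \tag{2}$$

We have written (2) in the normalization that its proof requires. The printed statement omits $a$ and $M$, and has the function $h_f(\varepsilon)$ in place of the integral.

Neither $J$ nor $\varepsilon$ can be read from the phaseless data, and much less is known without such terms. For the short-time Fourier transform, the stability estimates of [7], [8], [9] use norms other than those in (1). Stable points in the sense of (1) were found only recently.

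*Theorem 1.2:* ([10, Thm 1.5]) For the short-time Fourier transform with a Hermite window, every finite linear combination of Hermite functions is a stable point.

Freeman and Taylor [11] constructed discrete frames with a Lipschitz bound on nonlinear sets of vectors concentrated near a finite-dimensional subspace. There both $f$ and $g$ must belong to the set.

### A. Mathematical setup

Let $(X,\nu)$ and $(\Omega,\mu)$ be $\sigma$-finite measure spaces. All functions are complex valued.

*Definition 1.1:* A weakly measurable family $\{\varphi_\omega\}_{\omega\in\Omega}\subset L_2(X,\nu)$ is a continuous frame with bounds $0<a\le b<\infty$ if
$$a\|f\|_2^2\le\int_\Omega|\hat f|^2d\mu\le b\|f\|_2^2\quad\text{for all }f\in L_2(X,\nu).$$

On $\mathbb R^n$ we write $\mathcal Ff(\xi)=\int f(t)e^{-2\pi it\cdot\xi}dt$ and $\langle t\rangle=(1+|t|^2)^{1/2}$. For $z=(x,\xi)\in\mathbb R^{2n}$ and a window $0\ne\psi\in L_2$, put
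$$\pi(z)\psi(t)=e^{2\pi i\xi\cdot t}\psi(t-x),\qquad V_\psi f(z)=(f,\pi(z)\psi).$$
Moyal's identity $\|V_\psi f\|_2=\|\psi\|_2\|f\|_2$ ([12, Ch. 3]) shows that $\{\pi(z)\psi\}$ is a tight continuous frame, called the Gabor frame of $\psi$.

For $\sigma>0$, the Shubin–Sobolev space $Q^\sigma$ is the Banach space with norm
$$\|f\|_{Q^\sigma}=\|\langle\cdot\rangle^\sigma f\|_2+\|\langle\cdot\rangle^\sigma\mathcal Ff\|_2 .$$
The Schwartz class $\mathcal S$ is dense in $Q^\sigma$, and the embedding $Q^\sigma\subset Q^\kappa$ is compact for $\sigma>\kappa$ ([13, §25]).

### B. Contributions

Section II treats all the frames of Theorem 1.1. Theorem 2.1 gives an estimate without $J$ for every $0<p<2$, together with a refinement that contains (2). Theorem 2.2 shows that the new remainder cannot be improved, beyond a constant factor, using only the size of $\hat f$.

Section III goes further by using the phase of $\hat f$. For explicit Gabor frames satisfying the hypothesis of Theorem 1.1, all three additional terms of (2) disappear, once the global phase is factored out, for every signal in $Q^\kappa$ with a prescribed $\kappa>n$ (Theorem 3.1). Together with Theorem 3.2, this gives an exact threshold:

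> *A window for which every $f\in Q^\sigma(\mathbb R^n)$ is a stable point exists if and only if $\sigma>n$.*

To our knowledge, no window was previously known for which even all Schwartz functions are stable points. By Theorem 3.2, the windows of Theorem 1.2 are not stable on all of any $Q^\sigma$. The constant in (1) is obtained by compactness and is not explicit.

## II. Stability for general frames

Throughout this section $\{\varphi_\omega\}$ is a continuous frame with bounds $a,b$, and
$$\|\varphi_\omega\|_r\le M(\omega)\quad\text{a.e.}, \tag{3}$$
where $2<r\le\infty$ and $M$ is measurable, finite and positive. Let $1/r+1/s=1$ and $d\alpha=M^2d\mu$. For $0<p<2$ put
$$\gamma=\frac{1/p-1/2}{1-2/r},\qquad k_f(x)=\inf_{\alpha(S)<\infty}\Big(\|\hat f\|_{L_2(\Omega\setminus S)}+\alpha(S)^\gamma x\Big).$$
The sets $\{|\hat f|>\tau M\}$, $\tau>0$, have finite $\alpha$-measure. Hence $k_f(x)\to0$ as $x\to0$ for every $f\in L_2$.

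The condition $p\ge s$ is equivalent to $\gamma\le1/2$. In this case let $1/q=1/2-\gamma$. The Hausdorff–Young inequality of [1, Thm 2.1] reads
$$\|\hat h/M\|_{L_q(\alpha)}\le b^{1/q}\|h\|_p,\qquad h\in L_p\cap L_2. \tag{4}$$
It is the Riesz–Thorin interpolation between the upper frame bound and $|\hat h|\le M\|h\|_s$.

*Theorem 2.1:* Assume (3). Let $0<p<2$, $f,g\in L_2$ and $\varepsilon=\|f-g\|_p<\infty$.

(i) Put $c_1=\max(1,2\gamma)$ and $c_2=\max(a^{1-2\gamma},b^{1-2\gamma})$. For every $S$ with $\alpha(S)<\infty$,
$$a\|f-g\|_2^2\le c_1\Big(\delta+2\big\|\min(|\hat f|,|\hat g|)\big\|_{L_2(\Omega\setminus S)}\Big)^2+c_2\,\alpha(S)^{2\gamma}\varepsilon^2. \tag{5}$$
In particular,
$$\sqrt a\,\|f-g\|_2\le\sqrt{c_1}\,\delta+\max(2\sqrt{c_1},\sqrt{c_2})\,k_f(\varepsilon). \tag{6}$$

(ii) If $p\ge s$, then for every positive $\tau\ge\varepsilon$
$$a\|f-g\|_2^2\le2\delta^2+8\int_{|\hat f|\le2\tau M}|\hat f|^2d\mu+2\int_{|\hat f|>2\tau M}\min(|J|,\tau M)^2d\mu+b\tau^{2-q}\varepsilon^q,$$
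where the last term is omitted if $p=s$.

Taking $\tau=\varepsilon$ in (ii) implies (2). Taking $S=\{\hat f\hat g\ne0\}$ in (5) gives the frame version of Railo's inequality. The proof combines the splitting of [5] and [1] with the use of Hölder's inequality in [6].

*Proof.* Let $h=f-g$. We use the elementary inequality
$$|z-w|\le\big||z|-|w|\big|+2\min(|z|,|w|),\qquad z,w\in\mathbb C. \tag{7}$$

(i) Let $D$ be the quantity in the large parentheses in (5). The lower frame bound and (7) give
$$a\|h\|_2^2\le D^2+\int_S|\hat h|^2d\mu .$$
If $\gamma\le1/2$, Hölder's inequality and (4) bound the integral by $b^{1-2\gamma}\alpha(S)^{2\gamma}\varepsilon^2$, which proves (5).

If $\gamma>1/2$, put $\theta=1/(2\gamma)$, so that $1/s=\theta/p+(1-\theta)/2$. With $Y=a^{1-2\gamma}\alpha(S)^{2\gamma}\varepsilon^2$,
$$\int_S|\hat h|^2d\mu\le\alpha(S)\|h\|_s^2\le Y^\theta\big(a\|h\|_2^2\big)^{1-\theta}\le\theta Y+(1-\theta)a\|h\|_2^2 .$$
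Moving the last term to the left gives $a\|h\|_2^2\le2\gamma D^2+Y$, which is (5). Taking square roots and the infimum over $S$ gives (6).

(ii) We divide $\int|\hat h|^2d\mu$ according to three regions.

*First term:* $|\hat f|\le2\tau M$. Here (7) gives $|\hat h|^2\le2(|\hat f|-|\hat g|)^2+8|\hat f|^2$.

*Second term:* $|\hat f|>2\tau M$ and $|\hat h|>\tau M$. This region is null if $p=s$. Otherwise, by (4), it contributes at most $\tau^{2-q}\int|\hat h/M|^qd\alpha\le b\tau^{2-q}\varepsilon^q$.

*Third term:* $|\hat f|>2\tau M$ and $|\hat h|\le\tau M$. The angle $\vartheta$ between $\hat f$ and $\hat g$ satisfies $\cos\vartheta\ge1/2$. With $e=|\hat f|-|\hat g|$,
$$|\hat h|^2=e^2+2(|\hat g|+e)|\hat g|(1-\cos\vartheta)\le2e^2+|\hat g|^2(1-\cos\vartheta)(3-\cos\vartheta).$$
The last summand is at most $2|\hat g|^2\sin^2\vartheta=2J^2$. Moreover $|J|\le|\hat h|\le\tau M$. Adding the three contributions proves (ii). ∎

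The remainder $k_f$ is attained up to a constant, even when $\delta=0$, for every sequence of moduli and at every scale.

*Theorem 2.2:* Let $0<p<2<r\le\infty$ and $\varepsilon>0$, and let $0\ne F\in\ell_2(\mathbb N)$ be nonnegative. There are an orthonormal basis $\{\varphi_j\}$ of $L_2(\mathbb R)$, satisfying (3) with $M=1$, and $f,g\in L_2$ such that
$$|\hat f|=|\hat g|=F,\qquad\|f-g\|_p=\varepsilon,\qquad\|f-g\|_2\ge\frac{k_f(\varepsilon)}{2(1+4^\gamma)} .$$
If $F$ is finitely supported, then also $f,g\in L_p$.

*Proof.* Here $\alpha$ is the counting measure and $k_f$ depends only on $F$, so we write $k_F$. Let $F'=F1_{\{j\le K\}}$. Since $0<k_F(\varepsilon)\le k_{F'}(\varepsilon)+\|F-F'\|_2$, we may fix $K$ with $k_F(\varepsilon)\le2k_{F'}(\varepsilon)$.

For $\tau>0$ put $H=\min(F',\tau)$ and $N=\|H\|_2$. The quantity $N(2\tau/N)^{2\gamma}$ is continuous in $\tau$. It tends to $0$ as $\tau\to0$ and to $\infty$ as $\tau\to\infty$. Choose $\tau$ for which it equals $\varepsilon$. The set $S=\{F'>\tau\}$ has at most $N^2/\tau^2$ elements, so
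$$k_{F'}(\varepsilon)\le N+(N/\tau)^{2\gamma}\varepsilon=(1+4^\gamma)N. \tag{8}$$

Choose $G_j\in\mathbb C$ with $|G_j|=F_j$ and $|F_j-G_j|=H_j$. Let $\{e_j\}$ enumerate the orthonormal basis
$$L^{-1/2}e^{2\pi ikx/L}1_{[mL,(m+1)L)}(x),\qquad k,m\in\mathbb Z.$$
Then $\|e_j\|_r=\eta:=L^{1/r-1/2}$. The unit vector $u=N^{-1}\sum_{j\le K}(F_j-G_j)e_j$ has compact support, and $\|u\|_r\le\sqrt K\eta$.

Define $t$ by $t^{1/2-1/r}=2\tau/N$. Let $v$ be the $L_2$-normalized indicator of an interval of length $t$ disjoint from the support of $u$. Then $\|v\|_r=N/(2\tau)$ and $\|v\|_p=\varepsilon/N$.

The reflection $Ry=y-(y,u-v)(u-v)$ is unitary and sends $u$ to $v$. The basis $\varphi_j=Re_j$ satisfies
$$\|\varphi_j\|_r\le\eta+\Big(\frac\tau N+\eta\|v\|_s\Big)\Big(\sqrt K\eta+\frac N{2\tau}\Big).$$
The right side tends to $1/2$ as $L\to\infty$, so (3) holds for large $L$. For $f=\sum F_j\varphi_j$ and $g=\sum G_j\varphi_j$ we have $f-g=Nv$, and (8) gives the lower bound. Finally, each $\varphi_j$ is bounded with compact support, which proves the last assertion. ∎

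In particular, $J$ cannot simply be erased from (2). Take for $F$ the indicator of $K$ indices and let $\varepsilon$ be small. The right side of (2) without $J$ is then $\varepsilon^2$, whereas $k_f(\varepsilon)=K^\gamma\varepsilon$.

## III. Stability without a remainder

From now on $\hat f=V_\psi f$. Fix $\kappa>n$, and let $B$ be the Bessel kernel on $\mathbb R^n$, defined by $\mathcal FB=\langle\cdot\rangle^{-\kappa}$. Put
$$\psi_\kappa(t)=\sum_{k\in\mathbb Z^n}\langle k\rangle^{n-\kappa}B\big(\langle k\rangle(t-k)\big).$$
For example, when $n=1$,
$$\psi_2(t)=\pi\sum_{k\in\mathbb Z}\langle k\rangle^{-1}e^{-2\pi\langle k\rangle|t-k|}.$$
We consider the windows
$$\psi=\psi_0+c\,\psi_\kappa,\qquad\psi_0\in C_c^\infty(\mathbb R^n),\quad c>0. \tag{9}$$
By Lemma 3.1 below they belong to $L_1\cap L_\infty$. Thus they form a dense subset of $L_2$, and their Gabor frames satisfy (3) for every $r$, with $M$ constant.

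Let $I=[0,1)^{2n}$. The Zak transform
$$Zf(x,\xi)=\sum_{k\in\mathbb Z^n}f(x+k)e^{-2\pi ik\cdot\xi}$$
is unitary from $L_2(\mathbb R^n)$ onto $L_2(I)$, and $|Zf|$ is $\mathbb Z^{2n}$-periodic ([12, Ch. 8]).

*Theorem 3.1:* Let $\kappa>n$ and let $\psi$ be as in (9).

(i) For every $f\in Q^\kappa$ there is $C_f<\infty$ such that
$$\min_{|\zeta|=1}\|f-\zeta g\|_2\le C_f\,\big\||V_\psi f|-|V_\psi g|\big\|_2\quad\text{for all }g\in L_2(\mathbb R^n).$$
For $\sigma>\kappa$ and $A>0$, one constant serves for all $f$ with $\|f\|_{Q^\sigma}\le A\|f\|_2$.

(ii) For $f\in Q^\kappa$ and $0<p<2$ there are constants $C',C''$ such that
$$\|f-g\|_2\le C'\delta(f,g)+C''\|f-g\|_p\quad\text{for all }g\in L_2(\mathbb R^n).$$
If $Zf\ne0$ a.e., any $C'>2/\|\psi\|_2$ is admissible.

The reason is that, far out in phase space, $V_\psi f$ is dominated by the tail of the window. Its phase there rotates faster and faster, while $V_\psi(f-g)$, suitably normalized, varies slowly in the $L_2$ sense. The two interfere, and this makes $f-g$ visible in the modulus.

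This is the reference-wave principle of holography [14]. A reference that dominates the tail of the signal also appears in the frames of [11]. Averaging over a fast phase and a reduction by weak compactness are both used, in other forms, in [10].

We need the standard identity ([10, Eq. (2)])
$$\mathcal F\big(|V_\psi f|^2\big)(\xi,-x)=V_ff(x,\xi)\,\overline{V_\psi\psi(x,\xi)},\qquad f,\psi\in L_2, \tag{10}$$
and the fact that $V_ff$ determines $f$ up to a unimodular factor.

*Lemma 3.1:* A window (9) belongs to $L_1\cap L_\infty$, and $Z\psi\ne0$ a.e. If $f,g\in L_2$ and $|V_\psi f|=|V_\psi g|$ a.e., then $d(f,g)=0$.

*Proof.* The formula
$$B(t)=\frac{\pi^{n/2}}{\Gamma(\kappa/2)}\int_0^\infty e^{-y-\pi^2|t|^2/y}\,y^{(\kappa-n)/2-1}dy$$
shows that $0<B(t)\le Ce^{-|t|}$. Also $\|\psi_\kappa\|_1=\sum_k\langle k\rangle^{-\kappa}<\infty$.

Put $\rho(t)=\min(1,\operatorname{dist}(t,\mathbb Z^n))$. For $k\in\mathbb Z^n$,
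$$\langle k\rangle|t-k|\ge\rho(t)\max(|k|,|t-k|)\ge\rho(t)|t|/2 .$$
Hence $\langle k\rangle|t-k|\ge\rho(t)|t|/4+|t-k|/2$. Summing over $k$ gives
$$|\psi(t)|\le Ce^{-\rho(t)|t|/4}.$$
Moreover, $\psi>0$ outside a compact set.

Fix $x\notin\mathbb Z^n$. The sequence $k\mapsto\psi(x+k)$ decays exponentially and is not identically zero. The same holds for the function $t\mapsto\psi(t)\overline{\psi(t-x)}$, because $\rho(t)+\rho(t-x)\ge\rho(x)>0$. Therefore $Z\psi(x,\cdot)$ and $V_\psi\psi(x,\cdot)$ are real analytic and not identically zero. By Fubini's theorem, $Z\psi$ and $V_\psi\psi$ are nonzero a.e. The last assertion now follows from (10). ∎

For $\lambda=(l,m)\in\mathbb Z^{2n}$ and $u=(x,\xi)\in\mathbb R^{2n}$, define
$$Th(\lambda,u)=(h,\pi(\lambda)\pi(u)\psi)=e^{2\pi il\cdot\xi}\,V_\psi h(\lambda+u),$$
$$\chi_\lambda(u)=e^{2\pi i(l\cdot\xi-m\cdot x)},\qquad Uf(u)=e^{-2\pi ix\cdot\xi}Zf(u).$$
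Up to a fixed unimodular factor, $Th$ on $\mathbb Z^{2n}\times I$ is $V_\psi h$ cut into unit cubes. We write $\|\cdot\|$ for the norm of $L_2(\mathbb Z^{2n}\times I)$.

The next lemma identifies the reference wave. It is proved in the Appendix.

*Lemma 3.2:* The operators
$$A_\lambda f=\langle\lambda\rangle^\kappa\,\overline{\chi_\lambda}\;Tf(\lambda,\cdot)$$
are uniformly bounded from $Q^\kappa$ to $L_2(I)$. For each $f\in Q^\kappa$, $A_\lambda f\to c\,Uf$ in $L_2(I)$ as $|\lambda|\to\infty$.

For $f\ne0$, the reference wave is present on the set $G=\{u\in I:Zf(u)\ne0\}$, which has positive measure. This set sees a fixed proportion of every signal.

*Lemma 3.3:* There is $\beta_f>0$ such that $\|1_{\mathbb Z^{2n}\times G}\,Th\|\ge\beta_f\|h\|_2$ for all $h\in L_2$. If $|G|=1$, one can take $\beta_f=\|\psi\|_2$.

*Proof.* Direct computation gives $Z(\pi(\lambda)y)=\overline{\chi_\lambda}Zy$ for $y\in L_2$, and $|Z(\pi(u)\psi)(v)|=|Z\psi(v-u)|$. Thus, for fixed $u$, the numbers $Th(\lambda,u)$ are the Fourier coefficients of $Zh\,\overline{Z(\pi(u)\psi)}\in L_1(I)$. Parseval's identity and Tonelli's theorem give
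$$\sum_\lambda\int_G|Th(\lambda,u)|^2du=\int_I|Zh(v)|^2\int_G|Z\psi(v-u)|^2du\,dv .$$
By Lemma 3.1 there is $\tau>0$ with $|\{v\in I:|Z\psi(v)|\le\tau\}|\le|G|/2$. By periodicity, the inner integral is at least $\tau^2|G|/2$ for every $v$. It equals $\|\psi\|_2^2$ if $|G|=1$. ∎

*Lemma 3.4:* Let $f_j\to f\ne0$ in $Q^\kappa$. Let $h_j$ be unit vectors tending weakly to $0$ in $L_2$, and let $t_j>0$ be arbitrary. Then
$$\liminf_{j\to\infty}\frac{\delta(f_j,f_j+t_jh_j)}{t_j}\ge\frac{\beta_f}2 .$$

*Proof.* Write $Tf_j=\Theta_j|Tf_j|$ with $\Theta_j$ measurable and $|\Theta_j|=1$. Pointwise,
$$|Tf_j+t_jTh_j|\ge\operatorname{Re}\big(\overline{\Theta_j}(Tf_j+t_jTh_j)\big)=|Tf_j|+t_j\operatorname{Re}(\overline{\Theta_j}Th_j).$$
Hence
$$t_j^{-1}\delta(f_j,f_j+t_jh_j)\ge\big\|(\operatorname{Re}\overline{\Theta_j}Th_j)_+\big\|. \tag{11}$$
Fix $0<\eta<1/2$.

*First step: $Th$ is nearly constant on small cubes.* For $y=(y_1,y_2)$ and $u=(x,\xi)$ we have $\pi(u+y)=e^{2\pi iy_2\cdot x}\pi(u)\pi(y)$. Moyal's identity, applied with the windows $\pi(y)\psi-\psi$ and $\psi$, gives
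$$\|Th(\cdot,\cdot+y)-Th\|\le\big(\|\pi(y)\psi-\psi\|_2+2\pi\sqrt n\,|y|\,\|\psi\|_2\big)\|h\|_2 .$$
The factor in parentheses tends to $0$ with $y$.

Divide $I$ into cubes $P$ of side $1/K$, and let $E$ denote averaging in $u$ over each of these cubes. By Jensen's inequality,
$$\|Th-ETh\|^2\le K^{2n}\int_{|y|_\infty\le1/K}\|Th(\cdot,\cdot+y)-Th\|^2dy .$$
We can therefore fix $K$ such that
$$\|Th-ETh\|\le\eta\|h\|_2\quad\text{for all }h\in L_2. \tag{12}$$

*Second step: the phase is equidistributed.* The function $\Phi(\zeta)=(\operatorname{Re}\zeta)_+^2$ has mean $1/4$ on the unit circle. We claim that, for each cube $P$,
$$\int_{P\cap G}\Phi\big(\overline{\Theta_j(\lambda,u)}\,\zeta\big)du\longrightarrow\frac{|P\cap G|}4\quad\text{as }\min(j,|\lambda|)\to\infty, \tag{13}$$
uniformly in $|\zeta|=1$.

By Lemma 3.2, $A_\lambda f_j\to c\,Uf$ in $L_2(I)$ in this joint limit. Hence the phase $\overline{\chi_\lambda}\Theta_j(\lambda,\cdot)$ of $A_\lambda f_j$ converges in measure on $G$ to $\Theta=Uf/|Uf|$. Since $\Phi$ is Lipschitz on the circle, we may replace $\Theta_j$ by $\chi_\lambda\Theta$ in (13).

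For each integer $k\ne0$, the Riemann–Lebesgue lemma gives
$$\int_{P\cap G}\big(\overline{\chi_\lambda\Theta}\,\zeta\big)^kdu\to0\quad\text{as }|\lambda|\to\infty,$$
uniformly in $|\zeta|=1$. Uniform approximation of $\Phi$ by trigonometric polynomials now proves (13).

There are finitely many cubes, and $\Phi$ is positively homogeneous of degree 2. So there is $R$ such that
$$\int_{P\cap G}\Phi\big(\overline{\Theta_j(\lambda,u)}\,\zeta\big)du\ge\Big(\frac12-\eta\Big)^2|P\cap G|\,|\zeta|^2 \tag{14}$$
for all $j,|\lambda|>R$, all $P$ and all $\zeta\in\mathbb C$.

*Third step: summation.* Let $W=\{|\lambda|>R\}\times G$ and $j>R$. Apply (14) with $\zeta$ equal to the value of $ETh_j(\lambda,\cdot)$ on $P$, and sum over $P$ and $|\lambda|>R$. Using (12) twice, we obtain
$$\big\|(\operatorname{Re}\overline{\Theta_j}Th_j)_+\big\|\ge\Big(\frac12-\eta\Big)\|1_WETh_j\|-\eta\ge\Big(\frac12-\eta\Big)\|1_WTh_j\|-2\eta .$$
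The functions $Th_j$ are bounded by $\|\psi\|_2$ and tend to $0$ pointwise. Their norms on $\{|\lambda|\le R\}\times I$ therefore tend to $0$. Lemma 3.3 then gives $\liminf\|1_WTh_j\|\ge\beta_f$. Combining this with (11) and letting $\eta\to0$ finishes the proof. ∎

*Proof of Theorem 3.1.* The case $f=0$ is Moyal's identity.

(i) We show that the constant is uniform on each compact subset of $Q^\kappa\setminus\{0\}$. This proves both assertions. Indeed, the inequality is homogeneous, and $\{\|f\|_2=1,\ \|f\|_{Q^\sigma}\le A\}$ lies in such a compact set.

Suppose uniformity fails. Then there are $f_j\to f\ne0$ in $Q^\kappa$ and $g_j\in L_2$ with
$$t_j=d(f_j,g_j)>0,\qquad\delta_j=\delta(f_j,g_j)=o(t_j).$$
Multiply $g_j$ by a unimodular constant so that $(g_j,f_j)\ge0$. Then $g_j=f_j+t_jh_j$ with $\|h_j\|_2=1$. Since
$$\|\psi\|_2t_j\le\delta_j+2\|\psi\|_2\|f_j\|_2,$$
the $t_j$ are bounded. After passing to a subsequence, $t_j\to t\ge0$, $h_j\to h$ weakly, and
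$$t_j^{-1}\big(|\hat g_j|-|\hat f_j|\big)\to0\quad\text{a.e.}$$
Multiplying by the uniformly bounded functions $|\hat g_j|+|\hat f_j|$ and passing to the pointwise limit, we get
$$2\operatorname{Re}\big(\overline{\hat f}\,\hat h\big)+t|\hat h|^2=0\quad\text{a.e.} \tag{15}$$

Put $v=f+th/2$. Then (15) says that $|\hat v+\hat h|=|\hat v-\hat h|$ a.e. By Lemma 3.1, $v+h=\zeta(v-h)$ for some $|\zeta|=1$. This is a nontrivial linear relation between $f$ and $h$. As $f\ne0$, it follows that $h=\vartheta f$ for a scalar $\vartheta$.

The numbers $(h_j,f_j)$ are real, so $\vartheta$ is real. The inequalities $(g_j,f_j)\ge0$ give $1+t\vartheta\ge0$. Now (15) reads $\vartheta(2+t\vartheta)=0$, which forces $\vartheta=0$. Thus $h_j\to0$ weakly, and Lemma 3.4 contradicts $\delta_j=o(t_j)$.

(ii) Let $C'>2/\beta_f$ and suppose no $C''$ works. Then there are unit vectors $h_j$ and numbers $t_j>0$ with
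$$1>C't_j^{-1}\delta(f,f+t_jh_j)+j\|h_j\|_p .$$
The $h_j$ are bounded in $L_2$ and tend to $0$ in measure, hence weakly. Lemma 3.4 gives $1\ge C'\beta_f/2$, a contradiction. If $Zf\neq0$ a.e., Lemma 3.3 allows $\beta_f=\|\psi\|_2$. ∎

The regularity required in Theorem 3.1 cannot be lowered on the scale $Q^\sigma$, even if $\|f-g\|_p$ and $\|J\|_2$ are put back on the right side. The proof changes the sign of a distant bump, a device also used in [2], [3], [4] and [9].

*Theorem 3.2:* Let $0<p<2$, $\sigma>0$ and $0\ne\psi\in L_2(\mathbb R^n)$. Assume one of the following:

- (a) $\sigma\le n$;
- (b) $\psi$ is as in (9) and $\sigma<\kappa$;
- (c) $\psi\in\mathcal S$.

Then, for all $f$ in a dense $G_\delta$ subset of $Q^\sigma$, there is no constant $C$ such that
$$d(f,g)\le C\big(\delta(f,g)+\|f-g\|_p+\|J\|_2\big)\quad\text{for all }g\in f+\mathcal S .$$

*Proof.* We first show that, for each $f_0\in\mathcal S$ and $L>0$, there are points $z_k$ with $|z_k|\to\infty$ and
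$$\|V_\psi f_0\|_{L_2(\{|z-z_k|\le L\})}=o(|z_k|^{-\sigma}). \tag{16}$$
In case (a), the square of the left side is an integrable function of the centre, whereas $|z|^{-2\sigma}$ is not integrable at infinity in $\mathbb R^{2n}$. In case (b), (16) follows from the uniform bound in Lemma 3.2. In case (c), $V_\psi f_0$ is a Schwartz function.

Put $\Delta(f,g)=\|\min(|\hat f-\hat g|,|\hat f+\hat g|)\|_2$. This quantity dominates both $\delta$ and $\|J\|_2$. The sets
$$E_N=\big\{f\in Q^\sigma:\ d(f,f+h)\le N\big(\Delta(f,f+h)+\|h\|_p\big)\text{ for all }h\in\mathcal S\big\},\qquad N\in\mathbb N,$$
are closed. By Baire's theorem it suffices to show that each has empty interior.

Otherwise some $E_N$ has an interior point $f_0\in\mathcal S\setminus\{0\}$. Let $\eta=1/(4N)$. Choose a narrow Gaussian $v$ with $\|v\|_2=1$ and $\|v\|_p\le\eta$. Then choose $L$ with $\|V_\psi v\|_{L_2(\{|z|>L\})}\le\eta$. With $z_k$ as in (16), set
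$$v_k=\pi(z_k)v,\quad t_k=\tau|z_k|^{-\sigma},\quad f_k=f_0+t_kv_k,\quad g_k=f_0-t_kv_k .$$
Since $\|v_k\|_{Q^\sigma}\le C_v\langle z_k\rangle^\sigma$, a small fixed $\tau>0$ ensures that $f_k\in E_N$ for all large $k$.

We have $\|f_k-g_k\|_p\le2\eta t_k$. Splitting phase space into $\{|z-z_k|\le L\}$ and its complement gives
$$\Delta(f_k,g_k)=2\big\|\min(|\hat f_0|,t_k|\hat v_k|)\big\|_2\le2\eta t_k+o(t_k).$$
On the other hand, $t_k\to0$ and $(v_k,f_0)\to0$, so
$$d(f_k,g_k)^2=2\|f_0\|_2^2+2t_k^2-2\Big|\|f_0\|_2^2-t_k^2+2it_k\operatorname{Im}(v_k,f_0)\Big|=(4+o(1))t_k^2 .$$
The definition of $E_N$ now yields $2\le4N\eta=1$, a contradiction. ∎

Theorem 3.1 with $\kappa=\sigma$ and Theorem 3.2(a) prove the threshold stated in the Introduction. By part (b), a given window (9) is stable at every point of $Q^\sigma$ exactly when $\sigma\ge\kappa$.

## Appendix

*Proof of Lemma 3.2.* Write $w(z)=\langle z\rangle^{-\kappa}$ on $\mathbb R^{2n}$.

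*Schwartz signals.* The Fourier transform of $t\mapsto\langle k\rangle^{n-\kappa}B(\langle k\rangle t)$ is
$$\eta\mapsto(1+|k|^2+|\eta|^2)^{-\kappa/2}=w(k,\eta).$$
Let $f\in\mathcal S$ and $z=(x,\xi)$. The series defining $\psi_\kappa$ converges in $L_1$, so Fourier inversion of $f$ gives
$$V_{\psi_\kappa}f(z)=\sum_ke^{-2\pi i\xi\cdot(x+k)}\int\mathcal Ff(\eta)\,e^{2\pi i\eta\cdot(x+k)}\,w(k,\xi-\eta)\,d\eta .$$
If $w(k,\xi-\eta)$ is replaced by $w(-x,\xi)=w(z)$, the sum becomes $w(z)Uf(z)$.

Every derivative of $w$ of positive order is $O(\langle\cdot\rangle^{-\kappa-1})$. We use the mean value theorem and Peetre's inequality $\langle z+y\rangle^{-1}\le\sqrt2\langle z\rangle^{-1}\langle y\rangle$. They show that the difference $w(k,\xi-\eta)-w(-x,\xi)$, and each of its $\eta$-derivatives, is
$$O\big(\langle z\rangle^{-\kappa-1}\langle x+k\rangle^{\kappa+2}\langle\eta\rangle^{\kappa+2}\big).$$
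Repeated integration by parts in $\eta$ then bounds the error in the $k$-th term by $C_f\langle z\rangle^{-\kappa-1}\langle x+k\rangle^{-n-1}$. Summing over $k$, and using that $V_{\psi_0}f$ is a Schwartz function, we obtain
$$V_\psi f(z)=c\,w(z)\,Uf(z)+O_f\big(\langle z\rangle^{-\kappa-1}\big). \tag{17}$$

The function $Uf$ is bounded, and $Uf(\lambda+u)=e^{-2\pi im\cdot x}Uf(u)$ for $\lambda=(l,m)$ and $u=(x,\xi)$. Also $w(\lambda+u)/w(\lambda)\to1$ uniformly for $u\in I$. Hence (17) gives $A_\lambda f\to c\,Uf$ uniformly on $I$.

*Uniform bound.* Let $\phi(t)=e^{-\pi|t|^2}$ and $f\in Q^\kappa$. The Cauchy–Schwarz inequality, applied on the time side and on the frequency side, gives
$$|V_\phi f(x,\xi)|\le C\|f\|_{Q^\kappa}\min\big(\langle x\rangle^{-\kappa},\langle\xi\rangle^{-\kappa}\big)\le C'\|f\|_{Q^\kappa}\,w(x,\xi).$$
By (17) we also have $|V_\psi\phi|\le Cw$.

By (10), the continuous integrable functions $|V_\psi f|^2*|V_\phi\phi|^2$ and $|V_\phi f|^2*|V_\psi\phi|^2$ have the same Fourier transform, so they are equal. Since $|V_\phi\phi|^2$ is a positive Gaussian,
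$$\int_{\lambda+I}|V_\psi f|^2\le C\big(|V_\phi f|^2*|V_\psi\phi|^2\big)(\lambda)\le C'\|f\|_{Q^\kappa}^2\,(w^2*w^2)(\lambda).$$
Because $\kappa>n$, the function $w^2$ is integrable on $\mathbb R^{2n}$. For every $y$, one of $|y|$ and $|\lambda-y|$ is at least $|\lambda|/2$. Thus $(w^2*w^2)(\lambda)\le Cw(\lambda)^2$, and the operators $A_\lambda$ are uniformly bounded.

Finally, $\|Uf\|_{L_2(I)}=\|f\|_2$ and $\mathcal S$ is dense in $Q^\kappa$. The convergence therefore extends to every $f\in Q^\kappa$. ∎
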